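# Under LPN, Simultaneous Learning and Prediction Recovers All That Can Be Efficiently Recovered for Arbitrary Learnable Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Michael (2014) proposed to recover missing information by simultaneous learning and prediction (SLAP): learn rules from partial observations, fill in what they predict, and learn again. We ask whether any efficient method can recover more. Suppose that string-valued attributes obey deterministic rules, that we know which attributes each rule reads and writes, and that the rules come from arbitrary PAC-learnable classes. Assuming that learning parity with noise (LPN) is hard, we answer the question for every fixed dependency structure, cyclic or not, and every fixed list of observation patterns. A missing value can be recovered in polynomial time for all such classes *if and only if* SLAP recovers it. The lower bound holds even when each rule can be learned from a single example. If only the number of examples has to be polynomial, we prove unconditionally that recoverability is undecidable, and we characterize it for acyclic structures.

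## Introduction

Three clinics pool their records. A patient's scan $x_1$ determines a laboratory profile $x_2$, which determines a diagnosis $x_3$. Both rules are unknown, and each could be learned from examples of its input and output. The clinics record, respectively, $\{x_1,x_2\}$, $\{x_1,x_3\}$, and $\{x_1\}$. Can the patients of the third clinic be diagnosed?

They can. We learn the first rule at the first clinic, and use it to fill in $x_2$ at the second. That produces examples of the second rule, which no clinic had recorded. We learn that rule, and chain the two. This is the *simultaneous learning and prediction* (SLAP) of Michael (2014).

Now let the first clinic record $\{x_2,x_3\}$ instead. SLAP learns the second rule and stops, since it never obtains an example of the first. Yet the data still determine the diagnoses. Is this a weakness of SLAP, or would every general and efficient technique stop at the same place?

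Michael asked for a general technique that treats the learner of each rule as a black box. He showed that a natural alternative to SLAP can fail. This leaves open what could be done by fitting all rules jointly, by exploiting the agreement of rules that predict the same attribute, or by methods not yet devised.

Our main result is that, under LPN, none of these can guarantee more for arbitrary learnable rules. For each dependency structure we construct a single random environment, in which every rule is known up to an additive constant. For *every* arrangement of missing cells in a table of polynomial size, the cells that an efficient algorithm can recover in this environment are exactly those that SLAP fills (Theorem 2). It follows that efficient recoverability has a simple criterion, which can be checked in polynomial time (Theorem 3).

This criterion is a consequence of bounded computation. If we allow unlimited time, but still only polynomially many rows, recoverability becomes a question about groups. We answer it for acyclic dependencies (Theorem 7), and prove it undecidable in general (Theorem 8).

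## Preliminaries and Notation

Let $\mathcal A$ be a finite set of attributes. Their values are bit strings whose length is bounded by a polynomial in a parameter $\lambda$. A ***complete assignment*** $\mathtt{asg}$ gives a value $\mathtt{asg}[x]$ to each $x\in\mathcal A$. A ***pattern*** is a set $Z\subseteq\mathcal A$. The ***row*** $\mathtt{asg}|_Z$ shows the values in $Z$, and has $*$ elsewhere. A ***masking process*** chooses a pattern at random, possibly depending on $\mathtt{asg}$. A ***policy*** replaces some $*$ entries of a row by values, and is ***sound*** on that row if all these values are correct.

A ***signature*** $r=(X_r\to y_r)$ has a non-empty body $X_r\subseteq\mathcal A$ and a head $y_r\in\mathcal A\setminus X_r$. A ***schema*** $R$ is a set of signatures. It may contain cycles, and several signatures may share a head. Its size is $|\mathcal A|+\sum_r|X_r|$. A ***knowledge base*** $f$ assigns to each signature a rule $f_r$, which maps values of the body to a value of the head. A distribution $D$ over complete assignments ***obeys*** $f$ if, throughout its support,
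$$\mathtt{asg}[y_r]=f_r(\mathtt{asg}|_{X_r})\quad\text{for all } r\in R.$$
The pair $(f,D)$ is then an ***environment***. The schema is known to the learner, and the environment is not.

Each $f_r$ belongs to a known class $C_r$, whose members are evaluated in polynomial time from descriptions of $\mathrm{poly}(\lambda)$ bits. The class is ***learnable*** if it has a ***base algorithm*** in the sense of Valiant (1984). That is, given examples labelled by any member of $C_r$ and drawn from any distribution, the algorithm runs in time $\mathrm{poly}(\lambda,1/\varepsilon,1/\delta)$ and, except with probability $\delta$, returns a circuit with error at most $\varepsilon$. We call this circuit a ***predictor***.

An ***instance*** consists of a schema, distinct patterns $Z_1,\dots,Z_k$, and a ***query*** $(j,t)$, which asks for attribute $t$ in rows with pattern $Z_j$. A training row is $\mathtt{asg}|_{Z_i}$, with $\mathtt{asg}\sim D$ and with $i$ uniform and independent. The instance stays fixed as $\lambda$ grows.

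**Definition 1 (Recoverability).** *A query is **recoverable** if, for every choice of learnable classes, there is a learner with the following property. In every environment with rules from these classes, it draws $\mathrm{poly}(\lambda,1/\varepsilon,1/\delta)$ training rows and, except with probability $\delta$, returns a policy that computes $\mathtt{asg}[t]$ from $\mathtt{asg}|_{Z_j}$ with probability at least $1-\varepsilon$ over $\mathtt{asg}\sim D$. The query is **efficiently recoverable** if the learner can always be chosen to run in polynomial time and to return a circuit.*

Both abstentions and wrong predictions count toward $\varepsilon$, as in Michael's measure of performance. The learner may be tailored to the classes. It need not call the base algorithms, and its policy need not consist of rules.

## What SLAP Recovers

For $L\subseteq R$, let $\mathrm{cl}_L(Z)$ be the least superset of $Z$ that contains $y_r$ whenever it contains $X_r$ and $r\in L$. These are the attributes reached by chaining the rules in $L$. A set of attributes ***exposes*** $r$ if it contains $X_r\cup\{y_r\}$.

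**Definition 2 (SLAP Closure).** *Given a list of patterns $W_1,\dots,W_m$, let $L_0=\emptyset$ and*
$$L_{i+1}=\{r\in R:\ \mathrm{cl}_{L_i}(W_u)\text{ exposes } r\text{ for some }u\}.$$
*These sets increase to a limit $L^*$ within $|R|$ rounds. Let $F_u=\mathrm{cl}_{L^*}(W_u)$. The cell $(u,x)$ is **filled** if $x\in F_u$.*

The closure is computable in polynomial time. It depends only on which patterns occur, and it can only grow when patterns are added. Because $L^*$ is a fixed point,
$$\text{if } X_r\subseteq F_u,\text{ then }\quad y_r\in F_u\iff r\in L^*. \tag{1}$$

Algorithm 1 is the version of SLAP that we use. It applies a predictor only when its whole body is known and its head is missing. The parameters $m_i,\varepsilon_i,\delta'$ are set in the proof below.

> **Algorithm 1** SLAP with a Known Schema
>
> **input:** sets $\emptyset=L_0\subsetneq L_1\subsetneq\dots\subsetneq L_d\subseteq R$, values $\theta,\varepsilon,\delta$, base algorithms.
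>
> For $i=1,\dots,d$:
>
> 1. Draw $m_i$ fresh rows. In each, chain the predictors for $L_{i-1}$ until nothing changes.
> 2. For each $r\in L_i\setminus L_{i-1}$, run its base algorithm on the rows that now expose $r$, with error $\theta\varepsilon_i$ and failure probability $\delta'$.
>
> **output:** the policy that chains the predictors for $L_d$.

The analysis adapts that of Michael (2014, Theorem 6): earlier predictors are made so accurate that later rounds see none of their mistakes.

**Theorem 1 (Guarantees of SLAP).** *Suppose that for every $i$, every $r\in L_i\setminus L_{i-1}$, and every complete assignment, the masking process chooses with probability at least $\theta$ a pattern $Z$ such that $\mathrm{cl}_{L_{i-1}}(Z)$ exposes $r$. Then, except with probability $\delta$, Algorithm 1 returns a policy that, for a $1-\varepsilon$ fraction of assignments under $D$, recovers $\mathtt{asg}|_{\mathrm{cl}_{L_d}(Z)}$ from $\mathtt{asg}|_Z$ for every $Z$. For fixed $d$, and a common polynomial bound on the base algorithms, the running time is polynomial in $\lambda$, the size of the schema, $1/\theta$, $1/\varepsilon$, and $1/\delta$.*

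*Proof.* Set $\delta'=\delta/(3|R|)$ and $\varepsilon_d=\varepsilon/|R|$. Going down from $i=d$, let $q_i$ bound the number of examples needed by a call in round $i$, and set
$$m_i=\left\lceil\frac{2q_i+8\ln(1/\delta')}{\theta}\right\rceil,\qquad \varepsilon_{i-1}=\min\left\{\varepsilon_i,\frac{\delta'}{|R|\,m_i}\right\}.$$
For fixed $d$, all $m_i$ and $1/\varepsilon_i$ are polynomially bounded.

We show inductively that each predictor of round $i$ has error at most $\varepsilon_i$ under $D$. Consider first an ideal round $i$, in which the same cells are filled, but with their true values. By a Chernoff bound, at least $q_i$ rows expose a given $r\in L_i\setminus L_{i-1}$, except with probability $\delta'$. Their assignments are independent draws from $D$ conditioned on exposure, a distribution that is pointwise at least $\theta D$. Except with a further probability $\delta'$, the predictor has error at most $\theta\varepsilon_i$ under that distribution, and hence at most $\varepsilon_i$ under $D$.

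The actual round coincides with the ideal one unless an earlier predictor errs on one of the $m_i$ underlying assignments. This has probability at most $|R|m_i\varepsilon_{i-1}\le\delta'$. Since $d\le|R|$, the total failure probability is at most $3|R|\delta'=\delta$.

Finally, all predictors are correct together on a $1-\varepsilon$ fraction of assignments. On each such assignment, every chain of predictions is correct. □

## Can Anything More be Recovered?

We use the standard decisional LPN assumption (Blum et al. 1993). A function is ***negligible*** if it is eventually smaller than every inverse polynomial. Vectors in this section are over $\mathbb F_2$.

**Assumption (LPN).** *Let $\Delta\in\mathbb F_2^\lambda$ be uniform. A sample is a pair $(a,\langle a,\Delta\rangle+e)$, where $a$ is uniform and $e$ is an independent bit that equals $1$ with probability $1/8$. Circuits of polynomial size have negligible advantage in distinguishing polynomially many independent samples from uniform strings.*

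### One Environment for All Patterns

We need rules that are trivial to learn once exposed, and that reveal nothing useful in any other row. The difficulty is circularity. Unknown rules must hide missing values, while those same missing values hide the rules.

We use a known encryption scheme (Gilbert, Robshaw, and Seurin 2008). Keys $\kappa$ and messages $v$ have $2\lambda$ bits. Let $E$ be the matrix that repeats each of $2\lambda$ bits $2\lambda+1$ times, and set
$$\mathrm{Enc}(\kappa,v)=(A,\ A\kappa+Ev+e).$$
Here $A$ is a uniform matrix of the same dimensions as $E$. The vector $e$ consists of independent noise bits of rate $1/8$, conditioned on having at most $\lambda$ ones in each block of $2\lambda+1$. Let $\mathrm{Dec}(\kappa,(A,b))$ take the majority of each block of $b+A\kappa$. It is defined on all inputs, and always inverts $\mathrm{Enc}$.

Fix a schema $R$. The value of attribute $x$ is a pair $(\kappa_x,c)$, where $\kappa_x$ is a key, and $c$ is a list that has one ciphertext $c_{r,z}$ for each $r\in R$ and $z\in X_r$. The class $C_r$ has one rule for each $s_r\in\mathbb F_2^{2\lambda}$. This rule reads $c$ from the first attribute of its body, and returns
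$$\Big(s_r+\sum_{x\in X_r}\mathrm{Dec}(\kappa_x,c_{r,x}),\ \ c\Big). \tag{2}$$
The rule is thus a known function plus an unknown constant. Any one labelled example reveals $s_r$, so $C_r$ is learnable.

The ***random environment*** $\mathcal E(R,\lambda)$ chooses all $s_r$ uniformly and independently, once. Its distribution $D$ generates each assignment as follows.

1. Choose all keys $\kappa_x$ uniformly and independently.
2. For each $r$, choose *shares* $(v_{r,x})_{x\in X_r}$ uniformly subject to $\sum_{x\in X_r}v_{r,x}=\kappa_{y_r}+s_r$.
3. Let $c_{r,x}=\mathrm{Enc}(\kappa_x,v_{r,x})$, and give each attribute $x$ the value $(\kappa_x,c)$.

By (2), $D$ obeys the chosen rules. Given a table of rows from this environment, one can follow Definition 2 literally, reading each $s_r$ off the first row that exposes $r$. This recovers every filled cell without error, in polynomial time, however many rounds it takes. We now show that no other cell can be recovered efficiently.

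**Theorem 2 (Nothing Beyond the Closure).** *Assume LPN. For every polynomial $p$ there is a negligible function $\nu$ with the following property. Consider a schema $R$ of size at most $p(\lambda)$, any patterns $W_1,\dots,W_m$ with $m\le p(\lambda)$, and any cell $(u_0,t)$ that is not filled. Draw an environment from $\mathcal E(R,\lambda)$, draw $\mathtt{asg}_1,\dots,\mathtt{asg}_m$ independently from it, and let $T$ be the table with rows $\mathtt{asg}_u|_{W_u}$. Then no circuit of size $p(\lambda)$, given $T$, distinguishes the first $\lambda$ bits of $\mathtt{asg}_{u_0}[t]$ from an independent uniform string with advantage above $\nu(\lambda)$.*

*Proof.* By Hoeffding's inequality, a block of unconditioned noise has more than $\lambda$ ones with probability at most $e^{-\lambda/2}$. There are polynomially many blocks, so we may drop the conditioning at negligible cost.

We build a simulator whose input is either a list of LPN samples with secret $\Delta_2\in\mathbb F_2^\lambda$, or a uniform list. It chooses a uniform $\Delta_1\in\mathbb F_2^\lambda$, and replaces each sample $(a,b)$ by
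$$\big((a',a),\ b+\langle a',\Delta_1\rangle\big),$$
with a fresh uniform $a'$. In the first case these are LPN samples with secret $\Delta=(\Delta_1,\Delta_2)$. In the second case they are uniform and independent of $\Delta_1$. The simulator makes no other use of $\Delta_1$ in generating the table.

*Keys and constants.* The simulator computes $L^*$ and the sets $F_u$. It chooses independent uniform vectors $\kappa^\circ_{u,x}$ and $s_r^\circ$, and implicitly defines
$$\kappa_{u,x}=\kappa^\circ_{u,x}+[x\notin F_u]\,\Delta,\qquad s_r=s_r^\circ+[r\notin L^*]\,\Delta,$$
where brackets denote indicators. For every $\Delta$, these vectors are independent and uniform, as required. The simulator knows the keys of all filled cells.

*Shares.* For row $u$ and signature $r$, the shares must sum to
$$\kappa^\circ_{u,y_r}+s_r^\circ+\beta\Delta,\qquad\text{where }\beta=[y_r\notin F_u]+[r\notin L^*]\pmod 2 .$$
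The simulator chooses $(v^\circ_{u,r,x})_{x\in X_r}$ uniformly with sum $\kappa^\circ_{u,y_r}+s_r^\circ$. If $\beta=0$, these are the shares. If $\beta=1$, then (1) shows that some attribute of $X_r$ lies outside $F_u$. The simulator implicitly adds $\Delta$ to the share of the first such attribute. In both cases the shares have the required distribution. Moreover, every share that is to be encrypted under the key of a filled cell is known.

*Ciphertexts.* Ciphertexts under the keys of filled cells are therefore computed directly. Every other ciphertext has a key $\kappa^\circ+\Delta$ and a message $v^\circ+\eta\Delta$, where $\kappa^\circ$, $v^\circ$, and the bit $\eta$ are known. The simulator stacks fresh samples into a pair $(A',b')$, and outputs
$$A=A'+\eta E,\qquad b=b'+A\kappa^\circ+Ev^\circ .$$
If $b'=A'\Delta+e$, then $A$ is uniform and
$$b=A(\kappa^\circ+\Delta)+E(v^\circ+\eta\Delta)+e.$$
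This is a correctly distributed encryption, with fresh randomness.

*The table.* Every visible cell is filled, so the simulator can write down $T$. It also computes $z$, the sum of $\Delta_1$ and the first half of $\kappa^\circ_{u_0,t}$.

On LPN samples, $T$ has the distribution in the statement, and $z$ equals the first $\lambda$ bits of $\mathtt{asg}_{u_0}[t]$, because $t\notin F_{u_0}$. On uniform samples, the pair $(T,\kappa^\circ_{u_0,t})$ is independent of $\Delta_1$, so $z$ is uniform and independent of $T$. Let $z'$ be a fresh uniform string, and write $\approx$ for computational indistinguishability. Two applications of LPN give
$$(T,z)_{\rm LPN}\ \approx\ (T,z)_{\rm uniform}\ =\ (T,z')_{\rm uniform}\ \approx\ (T,z')_{\rm LPN}.$$
The size of the simulator is bounded by a polynomial that depends only on $p$. Applying the assumption to the worst schema, patterns, cell, and circuit for each $\lambda$ gives a single function $\nu$. □

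In particular, an efficient algorithm outputs the value of an unfilled cell with only negligible probability. Indeed, one that succeeds with probability $\pi$ yields a distinguisher with advantage at least $\pi-2^{-\lambda}$.

### The Criterion for Efficient Recovery

**Theorem 3 (Optimality of SLAP).** *Assume LPN. For every schema and all patterns $Z_1,\dots,Z_k$, the query $(j,t)$ is efficiently recoverable if and only if the cell $(j,t)$ is filled in the SLAP closure of $Z_1,\dots,Z_k$. In that case Algorithm 1 recovers it.*

*Proof.* If the cell is filled, apply Theorem 1 with $\theta=1/k$ and the sets $L_i$ of Definition 2. The number of rounds is fixed by the instance.

Otherwise, take the classes (2) and the environment $\mathcal E(R,\lambda)$. Given a polynomial-time learner, form a table from its training rows and one test row with pattern $Z_j$. Condition on the learner's coins and on the patterns, which are independent of the values. All patterns of the table are among $Z_1,\dots,Z_k$, so attribute $t$ of the test row is not filled. By Theorem 2, the learner's policy outputs its value with negligible probability. But Definition 1, with $\varepsilon=\delta=1/4$, requires probability at least $9/16$ in every environment. □

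Theorem 2 also applies when there are exponentially many possible patterns, as when attributes are erased independently. Let patterns be drawn from any distribution $\mu$, independently of the values. Modify Definition 2 so that $r$ enters $L_{i+1}$ when $\mathrm{cl}_{L_i}(Z)$ exposes it with probability at least $\theta$ over $Z\sim\mu$. Call the limit $L^\theta$. Given these sets, Algorithm 1 recovers $\mathrm{cl}_{L^\theta}(Z)$, at a cost polynomial in $1/\theta$ when the number of rounds is fixed. Going further efficiently requires on the order of $1/(|R|\theta)$ rows.

**Corollary 4 (Arbitrary Pattern Distributions).** *Assume LPN, and let $R$ have size polynomial in $\lambda$. In $\mathcal E(R,\lambda)$, give a polynomial-time algorithm $m=\mathrm{poly}(\lambda)$ training rows and one test row, with patterns drawn from $\mu$. Let $Z$ be the pattern of the test row. For every $t$, the probability that $t\notin\mathrm{cl}_{L^\theta}(Z)$ and the algorithm outputs the test row's value of $t$ is at most $(m+1)|R|\theta$ plus a negligible term.*

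*Proof.* Each $r\notin L^\theta$ is exposed by the $L^\theta$-closure of a random pattern with probability below $\theta$. Except with probability $(m+1)|R|\theta$, this happens for no such $r$ and no row. By induction, all the sets $L_i$ of the table then lie inside $L^\theta$. Condition on the patterns, and apply Theorem 2. □

## Recovery without Efficiency

We now let the learner take unlimited time. This section uses no cryptographic assumption.

Suppose that two environments look the same on every pattern. For each $i$, their assignments can be paired so that partners agree on $Z_i$. Moving to one's partner is an involution $\sigma_i$. An even number of such moves leads back to the original environment. So if it preserves the body of a rule, it also preserves the head.

Accordingly, let $\Gamma=\langle\sigma_1,\dots,\sigma_k\mid\sigma_i^2=1\rangle$, and let $\Gamma^+$ be the subgroup of words of even length. Let $(G_y)_{y\in\mathcal A}$ be the least family of subgroups of $\Gamma$ such that:

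- **(G1)** $\sigma_i\in G_y$ whenever $y\in Z_i$;
- **(G2)** $\Gamma^+\cap\bigcap_{x\in X_r}G_x\subseteq G_{y_r}$ for every $r\in R$.

**Definition 3 (Derivations and Obstructions).** *The query $(j,t)$ is **derivable** if $\sigma_j\in G_t$. An **obstruction** to the query consists of a finite group $Q$, a subgroup $Q^+$ of index two, involutions $\sigma_1,\dots,\sigma_k\in Q\setminus Q^+$, and subgroups $K_y\le Q$ that satisfy (G1) and (G2), with $Q^+$ in place of $\Gamma^+$, and have $\sigma_j\notin K_t$.*

A derivable query has a finite derivation, whose steps are (G1), (G2), and the group operations. In the clinic example, $\sigma_2\sigma_3\in G_{x_1}$, and so $\sigma_2\sigma_3\in G_{x_3}$ by two uses of (G2). Since $\sigma_2\in G_{x_3}$, we get $\sigma_3\in G_{x_3}$, whatever the first clinic records.

**Lemma 5 (Derivations Suffice).** *A derivable query is recoverable. If the classes allow $N$ knowledge bases, then $O(\varepsilon^{-2}\log(2N/\delta))$ rows suffice, with a constant that depends only on the instance.*

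*Proof.* First, $t\in\mathrm{cl}_R(Z_j)$. To see this, assign $\Gamma$ to the attributes in $\mathrm{cl}_R(Z_j)$. To all others, assign the subgroup of words in which $\sigma_j$ occurs an even number of times. This family satisfies (G1) and (G2), so it contains the least one, and the claim follows. Hence chaining the rules of a knowledge base $f$ gives a policy $h_f$ that computes $t$ from $Z_j$ on all assignments that obey $f$.

Next, let $D$ obey $f$ and let $D'$ obey $f'$. Let $\tau$ be the largest total variation distance between their marginals on a pattern. Take two copies of $[0,1)$, and cut them into intervals labelled by assignments, with lengths given by $D$ and $D'$ respectively. For each $i$, some coupling of $D$ and $D'$ agrees on $Z_i$ except with probability $\tau$. By subdividing and translating intervals, realize it as a measure-preserving involution that exchanges the two copies. This defines an action of $\Gamma$.

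Let $e_y(\gamma)$ be the measure of the points whose value of $y$ is changed by $\gamma$. Then $e_y(1)=0$, and
$$e_y(\sigma_i)\le2\tau\ \ (y\in Z_i),\qquad e_y(\gamma^{-1})=e_y(\gamma),\qquad e_y(\gamma\gamma')\le e_y(\gamma)+e_y(\gamma').$$
An element $\gamma\in\Gamma^+$ preserves each copy, so $e_{y_r}(\gamma)\le\sum_{x\in X_r}e_x(\gamma)$. Induction on the derivation gives $e_t(\sigma_j)\le B\tau$, where $B$ depends only on the derivation. The policy $h_{f'}$ is correct at every point of the first copy whose values on $Z_j\cup\{t\}$ are preserved by $\sigma_j$. Its error under $D$ is therefore at most $(B+1)\tau$.

It remains to turn this bound into a learner. Discard the knowledge bases that no assignment obeys. Let $V_{f'}$ be the set of row distributions that arise from distributions obeying $f'$. Let $U_{f,f'}$ be the set of those that arise from distributions obeying $f$ under which $h_{f'}$ has error at least $\varepsilon$. Both sets are convex and compact. Each pattern has probability $1/k$, so their distance in total variation is at least $\rho=\varepsilon/(k(B+1))$. Whenever $U_{f,f'}$ is non-empty, the minimax theorem gives a function $\phi_{f,f'}$ from rows to $[0,1]$ with
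$$\min_{U_{f,f'}}\mathbb E\,\phi_{f,f'}\ \ge\ \max_{V_{f'}}\mathbb E\,\phi_{f,f'}+\rho .$$

Reject $f'$ if, for some $f$, the empirical mean of $\phi_{f,f'}$ exceeds this maximum by at least $\rho/2$. Return $h_{f'}$ for any surviving $f'$. With $O(\rho^{-2}\log(2N/\delta))$ rows, all the empirical means, at most $N^2$ in number, deviate from their expectations by less than $\rho/2$, except with probability $\delta$. The true knowledge base then survives, and every $f'$ with error at least $\varepsilon$ is rejected. Finally, $\log N$ is polynomially bounded in $\lambda$. □

**Lemma 6 (Obstructions Prevent Recovery).** *If a query has an obstruction, then there are two environments with identically distributed training rows, such that every policy answers the query with probability at most $1/2$ in one of them. The query is not recoverable.*

*Proof.* Associate with $\gamma\in Q$ the assignment that gives each attribute $y$ the coset $\gamma K_y$. Let $D^+$ and $D^-$ come from a uniform $\gamma$ in $Q^+$ and in $Q\setminus Q^+$, respectively.

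Suppose that $\gamma,\gamma'$ lie in the same half of $Q$ and agree on $X_r$. Then $\gamma^{-1}\gamma'\in Q^+\cap\bigcap_{x\in X_r}K_x$, so by (G2) they agree on $y_r$. Thus $D^+$ and $D^-$ obey some knowledge bases $f^+$ and $f^-$. The classes $\{f_r^+,f_r^-\}$, used for every $\lambda$, are learnable.

The map $\gamma\mapsto\gamma\sigma_i$ exchanges the two halves, and by (G1) it preserves the values in $Z_i$. So the training rows are identically distributed. For $i=j$, the map always changes the value of $t$, since $\sigma_j\notin K_t$. The success probabilities of any policy under $D^+$ and $D^-$ therefore sum to at most $1$. No learner can meet Definition 1 in both environments when $\varepsilon,\delta<1/2$. □

### Scenario 1: Stratified Schemas

Call a schema ***stratified*** if its attributes can be ordered so that every body precedes its head. For such schemas the two lemmas cover all cases.

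The group $\Gamma$ is finitely generated and virtually free, since $\Gamma^+$ is free. We use three known facts about finitely generated subgroups $H,H'$ of such a group. Below, $M$ and $M'$ denote normal subgroups of finite index.

- *(i)* $H\cap H'$ is finitely generated (Howson 1954).
- *(ii)* If $\gamma\notin H$, then $\gamma\notin HM$ for some $M$ (Hall 1949).
- *(iii)* For every $M$ there is $M'\subseteq M$ with $HM'\cap H'M'\subseteq(H\cap H')M$ (Wilson and Zalesskii 1998; for this form see Minasyan 2022, Proposition 2.4).

The first two were proved for free groups, and pass to their finite extensions. By *(i)* and induction, *(iii)* extends to any finite number of finitely generated subgroups.

**Theorem 7 (Recoverability in Stratified Schemas).** *In a stratified schema, a query is recoverable if and only if it is derivable, and this is decidable.*

*Proof.* Each $G_y$ is generated by some of the $\sigma_i$ and by the intersections in (G2) with head $y$. By *(i)* and induction along the order, it is finitely generated.

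Suppose that $\sigma_j\notin G_t$. We choose normal subgroups $M_y$ of finite index, from the last attribute to the first. Once $M_y$ is chosen, *(iii)* gives, for each signature $r$ with head $y$, a normal subgroup $M'_r$ of finite index with
$$\Gamma^+\cap\bigcap_{x\in X_r}G_xM'_r\ \subseteq\ \Big(\Gamma^+\cap\bigcap_{x\in X_r}G_x\Big)M_y\ \subseteq\ G_yM_y .$$
On reaching an attribute $x$, choose $M_x$ inside all $M'_r$ with $x\in X_r$. For $x=t$, use *(ii)* to ensure also that $\sigma_j\notin G_tM_t$.

The subgroups $G_yM_y$ satisfy (G1) and (G2). Passing to the quotient of $\Gamma$ by $\Gamma^+\cap\bigcap_yM_y$ gives an obstruction. So every query has a derivation or an obstruction, and Lemmas 5 and 6 give the equivalence. Both are finite objects, and a parallel search for the two decides the query. □

### Scenario 2: Arbitrary Schemas

Cycles in a schema can force a subgroup to be normal, and this lets the schema express a group presentation. Recall that a group is *residually finite* if every element other than $1$ has a non-trivial image in some finite quotient. We use a theorem of Kharlampovich, Myasnikov, and Sapir (2017): for every computable function $\psi$, there is a finitely presented residually finite group whose word problem cannot be decided in time $O(\psi(n))$.

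**Theorem 8 (Undecidability of Recoverability).** *No algorithm decides whether the query of a given instance is recoverable, even when every body has at most two attributes.*

*Proof.* Take a finitely presented group $\Pi$ and a word $w_0$. Add a generator $g_0$ with the relator $w_0g_0$, so that $g_0=1$ exactly when $w_0=1$. Then replace every occurrence of a letter in these relators by a fresh generator $h$. For an occurrence of $g^{-1}$, add the relator $gh$. For an occurrence of $g$, add another generator $h'$ and the relators $gh'$ and $h'h$. Drop any empty relators. The group is unchanged, and every relator is now a product $w=g_1\cdots g_\ell$ of distinct generators.

*The instance.* There are two patterns $\alpha_g,\beta_g$ for each generator $g$. We use the same names for their involutions. The attributes are as follows.

| Attribute | Patterns that contain it |
|---|---|
| $o$ and $a$ | none |
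| $o_\pi$, for each pattern $\pi$ | $\pi$ |
| $p_{\pi\pi'}$, for each pair of distinct patterns | $\pi$ and $\pi'$ |
| $b_w$, for each relator $w=g_1\cdots g_\ell$ | $\alpha_{g_1}$ and $\beta_{g_\ell}$ |

The signatures are:

1. $o\to o_\pi$ and $o_\pi\to o$, for each pattern $\pi$;
2. $p_{\alpha_g\beta_g}\to a$, for each generator $g$;
3. $p_{\beta_{g_i}\alpha_{g_{i+1}}}\to b_w$, for each relator $w=g_1\cdots g_\ell$ and each $1\le i<\ell$;
4. $\{a,b_w\}\to o$, for each relator $w$.

The query asks for $t=o_{\beta_{g_0}}$ in rows with pattern $\alpha_{g_0}$.

*If $g_0=1$ in $\Pi$, the query is derivable.* Let $M=G_o\cap\Gamma^+$. By the signatures of type 1, $M=G_{o_\pi}\cap\Gamma^+$ for every $\pi$. Since $\pi\in G_{o_\pi}$, every $\pi$ normalizes $M$. So $M$ is normal in $\Gamma$.

For a relator $w=g_1\cdots g_\ell$, consider the even word
$$(\alpha_{g_1}\beta_{g_1})\cdots(\alpha_{g_\ell}\beta_{g_\ell})=\alpha_{g_1}(\beta_{g_1}\alpha_{g_2})\cdots(\beta_{g_{\ell-1}}\alpha_{g_\ell})\beta_{g_\ell}.$$
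The left side lies in $G_a$ by type 2. The right side lies in $G_{b_w}$ by type 3 and (G1). By type 4, the word lies in $M$. Hence $g\mapsto\alpha_g\beta_gM$ defines a homomorphism from $\Pi$ to $\Gamma/M$. It follows that $\alpha_{g_0}\beta_{g_0}\in M\subseteq G_t$. As $\beta_{g_0}\in G_t$, we obtain $\alpha_{g_0}\in G_t$.

*If $g_0\ne1$ in a finite quotient $H$ of $\Pi$, the query has an obstruction.* Let $V$ consist of one copy of $H$ for each relator. The group $H$ acts freely on $V$ by right multiplication. We compose permutations from left to right.

For any $g,u,v\in H$, there is a permutation $\alpha$ of $H$ that exchanges $u$ and $v$ and satisfies $\alpha^2=1$ and $\alpha g\alpha=g^{-1}$. Indeed, exchange $ug^i$ with $vg^{-i}$ for all $i$. On each remaining cycle of $g$, pick a point $u'$ and exchange $u'g^i$ with $u'g^{-i}$. This is well defined because all cycles of $g$ have the same length. If $v=ug^c$, the first prescription is the reflection $ug^i\mapsto ug^{c-i}$.

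On the copy for $w=g_1\cdots g_\ell$, let $v_i=g_1\cdots g_i$, so that $v_0=v_\ell=1$. Let $\alpha_{g_i}$ be such a permutation for $g_i$ that exchanges $1$ and $v_{i-1}$. These choices do not conflict, since the $g_i$ are distinct generators. For a generator $g$ not in $w$, use $u=v=1$. On all of $V$, put $\beta_g=\alpha_gg$. Then $\beta_g^2=1$ and $\alpha_g\beta_g=g$. On the copy for $w$, the permutation $\beta_{g_i}$ sends $1$ to $v_i$. So the point $1$ of that copy is fixed by $\alpha_{g_1}$, by $\beta_{g_\ell}$, and by every $\beta_{g_i}\alpha_{g_{i+1}}$.

Take $Q=\mathrm{Sym}(V)\times\{\pm1\}$ and $Q^+=\mathrm{Sym}(V)\times\{1\}$. Give each $\alpha_g$ and $\beta_g$ the second coordinate $-1$. Set
$$K_o=\{1\},\qquad K_{o_\pi}=\langle\pi\rangle,\qquad K_{p_{\pi\pi'}}=\langle\pi,\pi'\rangle,\qquad K_a=H\times\{1\},$$
and let $K_{b_w}$ be the stabilizer in $Q$ of the point $1$ in the copy for $w$.

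Condition (G1) holds by construction. For (G2), note that $\langle\pi\rangle\cap Q^+=\{1\}$ and $\langle\pi,\pi'\rangle\cap Q^+=\langle\pi\pi'\rangle$. With the facts above, this verifies types 1, 2, and 3. Type 4 holds because $H$ acts freely, so that $K_a\cap K_{b_w}=\{1\}$. Finally, $\alpha_{g_0}\notin K_t=\{1,\beta_{g_0}\}$, because $\alpha_{g_0}\notin Q^+$ and $\alpha_{g_0}\beta_{g_0}=g_0\neq1$.

*Undecidability.* By Lemmas 5 and 6, if $\Pi$ is residually finite, then the query is recoverable exactly when $w_0=1$. Suppose that some algorithm decides recoverability. Let $\chi(n)$ be the largest time that the reduction and this algorithm take together on a presentation and word of total size at most $n$. The function $\chi$ is computable. For a fixed group, a word of length $n$ gives an input of size at most $n^2$ once $n$ is large. So the word problem of every finitely presented residually finite group is decidable in time $O(n^2+\chi(n^2))$. This contradicts the theorem quoted above. □

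## Applications and Implications

First, Theorem 3 does not depend on unusual base algorithms. In (2), each output bit is a known Boolean feature of the body, or its negation. So the criterion is unchanged if we quantify only over classes whose output bits are linear thresholds over known, efficiently computable features. The same holds for conjunctions and for parities. These classes are learnable bit by bit, and with suitable features they contain ours.

Second, the positive half of Theorem 3 tolerates masking that depends on the values. By Theorem 1, it suffices that each listed pattern has probability at least $\theta$ for every assignment, at a cost polynomial in $1/\theta$. The negative half already holds when masking is independent of the values.

Third, some complexity assumption is necessary. The query in the second clinic example lies outside the SLAP closure. If $\mathrm P=\mathrm{NP}$, one can efficiently find two rules whose composition fits all rows with pattern $\{x_1,x_3\}$. By the usual bound for finite classes, this composition generalizes, so the query would be efficiently recoverable.

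Finally, the optimality of SLAP is a statement about the worst case over rule classes. Particular classes may allow more; linear maps, for instance, are closed under composition. Our lower bound uses attribute values of growing length. It also concerns which values are recovered, and does not show that Algorithm 1 uses the least time or the fewest rounds.

## Conclusions and Related Work

For deterministic rules with a known schema, we have determined, under LPN, what efficient recovery follows from the learnability of the rules alone. It is exactly what two steps yield when repeated: learn a rule whose body and head are both known in some rows, and apply a learned rule wherever its body is known.

The closest work is that of Michael (2014), to whom SLAP and the argument behind Theorem 1 are due. His hardness result uses a class that cannot be learned even from complete examples, so it does not identify the cost of missing information. Rivest and Sloan (1994) and Valiant (2000) give earlier methods for chaining learned rules. Compositions of learnable rules are known to be hard to learn when the intermediate values are never seen (Kearns and Valiant 1994; Klivans and Sherstov 2009). Positive results are known when all of them are seen (Joshi et al. 2025; Daniely 2026). Theorem 3 locates the boundary for every schema and every list of patterns.

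The idea that a symbolic closure can describe all that an efficient observer knows comes from Abadi and Rogaway (2002). A common secret offset between keys appears in the garbled circuits of Kolesnikov and Schneider (2008). Our simulation of a single ciphertext is the argument of Applebaum et al. (2009) and Applebaum (2013) for key-dependent messages and related keys. What Theorem 2 adds is an environment in which this closure coincides with SLAP for all patterns at once.

The second half of the paper is related to database theory. Implication of functional and inclusion dependencies is undecidable (Mitchell 1983; Chandra and Vardi 1985), but is decidable for typed inclusions with acyclic functional dependencies (Cosmadakis and Kanellakis 1984). Moving back and forth between two databases with the same views is a technique from query determinacy (Nash, Segoufin, and Vianu 2010). Those results concern sets of tuples, and Hirvonen (2023) notes that the classical undecidability reduction does not directly extend to equality of marginal distributions. Our setting requires equal marginals, and also guarantees from finite samples. Lemma 5 uses the classical tests between convex sets of distributions (Le Cam 1986). Lemma 6 uses random cosets in the manner of Chan and Yeung (2002).

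We leave open whether SLAP remains optimal when every attribute that can be missing is a single bit, and what replaces its closure when the rules are stochastic.

## References

Abadi, M., and Rogaway, P. 2002. Reconciling Two Views of Cryptography. *Journal of Cryptology* 15(2):103–127.

Applebaum, B. 2013. Garbling XOR Gates "For Free" in the Standard Model. In *Proc. of TCC'13*.

Applebaum, B.; Cash, D.; Peikert, C.; and Sahai, A. 2009. Fast Cryptographic Primitives and Circular-Secure Encryption Based on Hard Learning Problems. In *Proc. of CRYPTO'09*.

Blum, A.; Furst, M.; Kearns, M.; and Lipton, R. 1993. Cryptographic Primitives Based on Hard Learning Problems. In *Proc. of CRYPTO'93*.

Chan, T. H., and Yeung, R. W. 2002. On a Relation Between Information Inequalities and Group Theory. *IEEE Transactions on Information Theory* 48(7):1992–1995.

Chandra, A. K., and Vardi, M. Y. 1985. The Implication Problem for Functional and Inclusion Dependencies is Undecidable. *SIAM Journal on Computing* 14(3):671–677.

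Cosmadakis, S. S., and Kanellakis, P. C. 1984. Functional and Inclusion Dependencies: A Graph Theoretic Approach. In *Proc. of PODS'84*.

Daniely, A. 2026. Deep Networks Learn Deep Hierarchical Models. arXiv:2601.00455.

Gilbert, H.; Robshaw, M.; and Seurin, Y. 2008. How to Encrypt with the LPN Problem. In *Proc. of ICALP'08*.

Hall, M. 1949. Coset Representations in Free Groups. *Transactions of the AMS* 67:421–432.

Hirvonen, M. 2023. The Implication Problem for Functional Dependencies and Variants of Marginal Distribution Equivalences. arXiv:2312.03579.

Howson, A. G. 1954. On the Intersection of Finitely Generated Free Groups. *Journal of the London Mathematical Society* 29:428–434.

Joshi, N.; Vardi, G.; Block, A.; Goel, S.; Li, Z.; Misiakiewicz, T.; and Srebro, N. 2025. A Theory of Learning with Autoregressive Chain of Thought. In *Proc. of COLT'25*.

Kearns, M., and Valiant, L. G. 1994. Cryptographic Limitations on Learning Boolean Formulae and Finite Automata. *Journal of the ACM* 41(1):67–95.

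Kharlampovich, O.; Myasnikov, A.; and Sapir, M. 2017. Algorithmically Complex Residually Finite Groups. *Bulletin of Mathematical Sciences* 7:309–352. arXiv:1204.6506.

Klivans, A. R., and Sherstov, A. A. 2009. Cryptographic Hardness for Learning Intersections of Halfspaces. *Journal of Computer and System Sciences* 75(1):2–12.

Kolesnikov, V., and Schneider, T. 2008. Improved Garbled Circuit: Free XOR Gates and Applications. In *Proc. of ICALP'08*.

Le Cam, L. 1986. *Asymptotic Methods in Statistical Decision Theory*. Springer.

Michael, L. 2014. Simultaneous Learning and Prediction. In *Proc. of KR'14*.

Minasyan, A. 2022. On Double Coset Separability and the Wilson–Zalesskii Property. arXiv:2208.04058.

Mitchell, J. C. 1983. The Implication Problem for Functional and Inclusion Dependencies. *Information and Control* 56(3):154–173.

Nash, A.; Segoufin, L.; and Vianu, V. 2010. Views and Queries: Determinacy and Rewriting. *ACM Transactions on Database Systems* 35(3).

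Rivest, R. L., and Sloan, R. 1994. A Formal Model of Hierarchical Concept Learning. *Information and Computation* 114(1):88–114.

Valiant, L. G. 1984. A Theory of the Learnable. *Communications of the ACM* 27:1134–1142.

Valiant, L. G. 2000. Robust Logics. *Artificial Intelligence* 117(2):231–253.

Wilson, J. S., and Zalesskii, P. A. 1998. Conjugacy Separability of Certain Bianchi Groups and HNN Extensions. *Mathematical Proceedings of the Cambridge Philosophical Society* 123(2):227–242.
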